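\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}^{p}}
\newcommand{\Dsp}{\mathcal{D}^{p}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\dS}{d_{\mathrm{AI}}}
\newcommand{\dtime}{d_{\mathrm{time}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Oracle Inequality for Dynamic Elliptical Graph Factor Models via Best Low-Rank Approximation}
\author{Claude}
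\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of precision matrices can be estimated more accurately when
neighboring time windows share information. For low-rank-plus-diagonal
precision matrices and elliptical data, the main theorem of Peng and Shen
quantifies this gain by a finite-sample oracle inequality. We give a
simpler proof, built on two observations: (i) the Eckart--Young theorem,
applied to the true low-rank component plus a normal perturbation, supplies
all the geometry that is needed; and (ii) if the score is projected before
it is bounded, its tangential and normal parts are controlled by the same
scalar variance estimate and the same Bernstein inequality. Every conclusion
of the theorem is recovered under the original assumptions, with no loss in
any constant. The argument also lowers the required number of samples per
window from order $r^2p\log(pT)$ to order $p\log(pT)$, for $p$ nodes, rank
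$r$, and $T$ windows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The off-diagonal pattern of a precision matrix records which pairs of
variables remain correlated after the others are accounted for, so learning
a graph from data is often a matrix estimation problem. For a fixed graph,
the number of unknowns can be reduced by sparsity~\cite{friedman} or by
latent factors~\cite{chandra}, and factor models have been combined with
elliptical likelihoods to accommodate heavy tails~\cite{hippert}. For a
graph that changes over time, one can also borrow samples from nearby
windows, by kernel weighting~\cite{zhou} or by penalizing successive
differences~\cite{hallac}.

The dynamic elliptical graph factor model (\textsc{Degfm}) of Peng and
Shen~\cite{peng} brings these ideas together. Each precision matrix is
low-rank-plus-diagonal (LRaD), and consecutive matrices are tied by their
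squared affine-invariant distance. The central guarantee of that paper is
its oracle inequality with temporal variance
reduction~\cite[Thm.~V.5]{peng}, from which its results on temporal pooling,
Student-$t$ data, and edge recovery are derived. That theorem is our subject.

\emph{Two difficulties.}
\emph{(i) Curvature.} LRaD matrices do not form a linear space, so noise
normal to the model can correlate with the estimation error.
In~\cite[App.~H]{peng}, the normal block of the low-rank error is computed
from a Schur complement and then bounded in nuclear norm, which costs a
factor $\sqrt r$.
\emph{(ii) Concentration.} Tangential noise must be measured in a norm that
reflects the temporal coupling, and normal noise in the spectral norm.
In~\cite{peng}, the normal noise is bounded through the full score and its
tangential part. This calls for three tail estimates, two concentration
inequalities, and separate scalar and matrix moment calculations.

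\emph{Closest works and positioning.}
The only earlier proof we know is that of~\cite{peng}
(Table~\ref{tab:positioning}). We retain its outline: compare objective
values, split the score into tangential and normal parts, and weight the
former by a resolvent of the path Laplacian. The scalar variance calculation
and the final interior-point argument are also taken from~\cite{peng}, and
are proved again here. A similar splitting occurs in the work of
Koltchinskii and Rangel~\cite{kolt} on low-rank estimation with a Laplacian
penalty; see~\cite{sadhanala,tyagi} for other analyses of Laplacian
smoothing. The curvature inequality we use, Lemma~\ref{lem:curv}(a), is
known. It expresses the fact, shown by Barber and Ha~\cite{barber}, that the
rank constraint has local concavity coefficient $1/(2\sigma_r)$, where
$\sigma_r$ is the $r$-th singular value. It is a spectral-norm form of
Federer's inequality for sets of positive reach~\cite{federer}; see
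also~\cite{luke}. Barber and Ha likewise offset this curvature against
restricted strong convexity, in their study of projected gradient descent.

\begin{table}[!t]
\centering
\caption{Ingredients of the two proofs. Here $d_r=pr+p-r(r-1)/2$.}
\label{tab:positioning}
\begin{tabular}{lll}
\toprule
 & Peng and Shen~\cite{peng} & This paper\\
\midrule
Curvature of the rank constraint & Weyl, Schur complement, nuclear norm & Eckart--Young\\
Moment calculations for the elliptical law & scalar and matrix variance & scalar variance\\
Concentration inequalities & vector and matrix Bernstein & matrix Bernstein\\
Tail estimates & three & two, with one formula\\
Order of the sample size per window & $r\,d_r\log(pT/\eta)$ & $p\log(pT/\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Contributions.}
\begin{itemize}
\item \emph{Geometry.} We never compute the normal block of the error. The
true low-rank component remains a best rank-$r$ approximation after a small
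normal perturbation is added to it. Expanding a square then both controls
the normal noise and separates the low-rank error from the diagonal error.
\item \emph{Concentration.} We use only a Frobenius bound and a covariance
bound on the score. Both survive orthogonal projection, so the normal noise
can be bounded directly. Nothing has to be proved about the full score or
about its tangential part in an individual window.
\item \emph{Sample size.} Each of these simplifications removes a factor of
order $r$ from the sample-size condition.
\end{itemize}

Section~\ref{sec:background} states the standard results we quote, and
Section~\ref{sec:problem} describes the estimator. Section~\ref{sec:theory}
contains the oracle inequality, and Section~\ref{sec:conclusion} discusses
its scope. The proofs are in the appendices and invoke no result
of~\cite{peng}.

\paragraph{Notation}
$\Sp$ and $\Dsp$ are the spaces of symmetric and of diagonal $p\times p$
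matrices, with $\langle\mb A,\mb B\rangle=\tr(\mb A^\top\mb B)$, and
$\sym(\mb A)=(\mb A+\mb A^\top)/2$. The Frobenius and spectral norms are
$\|\cdot\|_F$ and $\|\cdot\|_\op$, and $\lambda_j$ is the $j$-th largest
eigenvalue. For a subspace $\mathcal T\subseteq\Sp$, the orthogonal projector
onto it is $\PT_{\mathcal T}$, and $\mathcal T^\perp$ is its complement in
$\Sp$. A sequence $\mb B=(\mb B_t)_{t=1}^T$ in $\Sp$ is identified with the
$T\times p^2$ array with rows $\operatorname{vec}(\mb B_t)^\top$. Thus
$\|\mb B\|_F^2=\sum_t\|\mb B_t\|_F^2$, and the $T\times T$ path Laplacian
$\mb J$ satisfies
$\langle\mb B,\mb J\mb B\rangle=\sum_{t<T}\|\mb B_{t+1}-\mb B_t\|_F^2$.

\section{Preliminaries}
\label{sec:background}
We recall the sampling family, the linear spaces attached to an LRaD matrix,
and the two classical inequalities on which the proof rests.

\subsection{Elliptical Distributions}
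The law $\mathcal{ES}(0,\Sigma,g)$ on $\R^p$ has density proportional to
$g(\mb x^\top\Sigma^{-1}\mb x)$, where $\Sigma\succ\mb0$ and $g$ is positive
and differentiable on $(0,\infty)$. Put $\rho=-\log g$, $u=2\rho'$, and
$\psi(q)=q\,u(q)$. A vector with this law can be written as
$\mb x=\sqrt Q\,\Sigma^{1/2}\mb s$, where $\mb s$ is uniform on the unit
sphere and independent of $Q=\mb x^\top\Sigma^{-1}\mb x$~\cite{fang}. For
$\mb A\in\Sp$,
\begin{equation}
\E(\mb s^\top\mb A\mb s)^2=\frac{(\tr\mb A)^2+2\|\mb A\|_F^2}{p(p+2)}.
\label{eq:sphere}
\end{equation}
Indeed, the numerator and denominator are $\E(\mb z^\top\mb A\mb z)^2$ and
$\E\|\mb z\|^4$ for a standard Gaussian vector $\mb z$, whose length and
direction are independent.

\subsection{Low-Rank-Plus-Diagonal Structure}
An LRaD matrix has the form $\mb L+\mb D$, where $\mb L=\mb Y\mb Y^\top$ with
$\mb Y\in\R^{p\times r}$ of rank $r\ge1$, and $\mb D\in\Dsp$ is positive
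definite. The tangent space to the rank constraint at $\mb L$, and its
complement, are
\[
T_{\mb L}=\{\mb Y\mb W^\top+\mb W\mb Y^\top:\mb W\in\R^{p\times r}\},
\qquad
T_{\mb L}^\perp=\{\mb R\in\Sp:\mb R\mb L=\mb0\}.
\]
The latter has dimension $(p-r)(p-r+1)/2$, so
\begin{equation}
\dim(T_{\mb L}+\Dsp)\le d_r:=pr-\tfrac12r(r-1)+p,
\qquad\text{and}\qquad d_r\ge p.
\label{eq:dim}
\end{equation}

\subsection{Two Classical Inequalities}
\emph{Eckart--Young theorem~\cite{eckart}.} If $\mb M$ has singular values
$s_1\ge s_2\ge\cdots$ and $\rank\mb L\le r$, then
$\|\mb M-\mb L\|_F^2\ge\sum_{j>r}s_j^2$.

\emph{Matrix Bernstein inequality~\cite[Thm.~1.6]{tropp}.} Let $\mb U_k$ be
finitely many independent, centered $d_1\times d_2$ random matrices with
$\|\mb U_k\|_\op\le B$ almost surely. Suppose that
$\sum_k\E\mb U_k\mb U_k^\top$ and $\sum_k\E\mb U_k^\top\mb U_k$ have spectral
norm at most $v$. Then, for $y\ge0$, the probability that
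$\|\sum_k\mb U_k\|_\op\ge y$ is at most
$(d_1+d_2)\exp\{-y^2/(2v+2By/3)\}$. We need only the case $y=3\sqrt{vL}$:
\begin{equation}
4B^2L\le v
\quad\Longrightarrow\quad
\mathbb P\Bigl(\Bigl\|\sum_k\mb U_k\Bigr\|_\op\ge3\sqrt{vL}\Bigr)
\le(d_1+d_2)e^{-3L}.
\label{eq:bernstein}
\end{equation}
For column vectors, any $v\ge\sum_k\E\|\mb U_k\|^2$ is an admissible variance
bound.

\section{Problem Formulation}
\label{sec:problem}
This section sets out the estimator of~\cite{peng} and the one property of
its temporal penalty that we use.

\subsection{Data Model and Per-Window Likelihood}
Window $t\in\{1,\ldots,T\}$ provides observations
$\mb x_{t,1},\ldots,\mb x_{t,n_t}\in\R^p$ and has a generator $g_t$, with
associated functions $\rho_t,u_t,\psi_t$. For a fixed $\varepsilon>0$, the
loss and the sparsity penalty are
\[
\mathcal L_t(\Theta)=-\frac12\log\det\Theta
+\frac1{n_t}\sum_{i=1}^{n_t}\rho_t(\mb x_{t,i}^\top\Theta\mb x_{t,i}),
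\qquad
h(\Theta)=\sum_{j\ne k}\varepsilon\log\cosh(\Theta_{jk}/\varepsilon).
\]

\subsection{Geodesic Temporal Regularization}
The affine-invariant distance between positive definite matrices is
$\dS(\mb A,\mb B)=\|\log(\mb A^{-1/2}\mb B\mb A^{-1/2})\|_F$. Its square is a
smooth function of $(\mb A,\mb B)$. The next comparison is a routine
consequence of the Riemannian description of $\dS$~\cite[Ch.~6]{bhatia}; we
include a direct proof.

\begin{lemma}[Comparison with the Frobenius distance]
\label{lem:metric}
If $m\mb I\preceq\mb A,\mb B\preceq M\mb I$ with $m>0$, then
\[
m\,\dS(\mb A,\mb B)\le\|\mb A-\mb B\|_F\le M\,\dS(\mb A,\mb B).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

\subsection{The DEGFM Optimization Problem}
Given $\lambda,\mu\ge0$, one minimizes
\begin{equation}
F(\Theta)=\sum_{t=1}^T\bigl[\mathcal L_t(\Theta_t)+\lambda h(\Theta_t)\bigr]
+\mu\sum_{t=1}^{T-1}\dS^2(\Theta_t,\Theta_{t+1}),
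\qquad\Theta_t=\mb Y_t\mb Y_t^\top+\mb D_t,
\label{eq:F}
\end{equation}
over rank-$r$ factors $\mb Y_t\in\R^{p\times r}$ and positive definite
$\mb D_t\in\Dsp$.

\section{Theoretical Analysis}
\label{sec:theory}
Subsection~\ref{sub:setting} lists the hypotheses, which are Assumptions~2--4
of~\cite{peng}. Subsection~\ref{sub:lemmas} gives one lemma for each of the
two difficulties, and Subsection~\ref{sub:oracle} combines them.

\subsection{Statistical Setting}
\label{sub:setting}

\begin{assumption}[Sampling]
\label{ass:sampling}
All observations are independent, and
$\mb x_{t,i}\sim\mathcal{ES}(0,\Sigma_t^\star,g_t)$ with
$\Sigma_t^\star=(\Theta_t^\star)^{-1}$. There are $\kappa_\psi\ge1$ and
$\sigma_\psi\ge0$ such that, with
$Q_{t,i}=\mb x_{t,i}^\top\Theta_t^\star\mb x_{t,i}$,
\[
0\le\psi_t\le\kappa_\psi p,\qquad
\E\bigl[u_t(Q_{t,i})\mb x_{t,i}\mb x_{t,i}^\top\bigr]=\Sigma_t^\star,\qquad
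\Var\psi_t(Q_{t,i})\le\sigma_\psi^2p.
\]
\end{assumption}

\begin{assumption}[Structure]
\label{ass:structure}
Each $\Theta_t^\star=\mb L_t^\star+\mb D_t^\star$ is LRaD, with
$\lambda_r(\mb L_t^\star)\ge\sigma_\star>0$ and
$d_{\rm lo}\mb I\preceq\mb D_t^\star\preceq d_{\rm hi}\mb I$, where
$0<d_{\rm lo}<d_{\rm hi}$. For some $\alpha_\star<1$, we have
$\|\PT_{T_{\mb L_t^\star}}\mb E\|_F\le\alpha_\star\|\mb E\|_F$ for all $t$
and all $\mb E\in\Dsp$.
\end{assumption}

Choose $0<\varrho\le(1-\alpha_\star)\sigma_\star/4$ and $r_c\in(0,\infty]$.
Let $\Nb_t$ consist of the pairs $(\mb L,\mb D)$ with $\mb L\succeq\mb0$,
$\rank\mb L\le r$, $\mb D\in\Dsp$, and
\begin{equation}
\|\mb L-\mb L_t^\star\|_F\le\varrho,\qquad
d_{\rm lo}\mb I\preceq\mb D\preceq d_{\rm hi}\mb I,\qquad
\|\mb L+\mb D-\Theta_t^\star\|_F\le r_c,
\label{eq:nbhd}
\end{equation}
and let $\Nb=\prod_t\Nb_t$. For every such pair, the spectrum of
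$\mb L+\mb D$ lies between $m:=d_{\rm lo}$ and
$M:=d_{\rm hi}+\max_t\|\mb L_t^\star\|_\op+\varrho$.

\begin{assumption}[Restricted strong convexity]
\label{ass:rsc}
For some $\ell>0$ and $\eta_0\in[0,1)$, the following event has probability
at least $1-\eta_0$: for every $t$ and every $\Theta=\mb L+\mb D$ with
$(\mb L,\mb D)\in\Nb_t$,
\[
\mathcal L_t(\Theta)-\mathcal L_t(\Theta_t^\star)\ge
\langle\nabla\mathcal L_t(\Theta_t^\star),\Theta-\Theta_t^\star\rangle
+\tfrac\ell2\|\Theta-\Theta_t^\star\|_F^2.
\]
\end{assumption}

\emph{Localized estimator.} This is any sequence
$\hat\Theta=(\hat{\mb L}_t+\hat{\mb D}_t)_t$ with
$(\hat{\mb L}_t,\hat{\mb D}_t)_t\in\Nb$ and
$F(\hat\Theta)\le F(\Theta^\star)$. Every minimizer of $F$ over $\Nb$
qualifies.

\emph{Effective temporal dimension.} For $\tau\ge0$, set
$\dtime(\tau)=T^{-1}\tr[(\mb I+\tau\mb J)^{-1}]$. Since $\mb J$ is positive
semidefinite and singular, $\dtime$ is nonincreasing with values in
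$[1/T,1]$.

Let $\bar a$ be the average over $t$ of the number of nonzero off-diagonal
entries of $\Theta_t^\star$. Fix $\eta\in(0,1)$ and write
\begin{gather*}
n=\min_tn_t,\qquad
\delta_t=\dS(\Theta_t^\star,\Theta_{t+1}^\star),\qquad
\bar\delta^2=\frac1T\sum_{t<T}\delta_t^2,\\
L_\eta=\log\frac{6epT}{\eta},\qquad
\sigma_W^2=\frac{2+\sigma_\psi^2}{m^2},\qquad
\mb K=\mb I+\frac{2\mu}{\ell M^2}\,\mb J.
\end{gather*}

\subsection{Curvature and Concentration}
\label{sub:lemmas}
Let $\mathcal T_t=T_{\mb L_t^\star}+\Dsp$, and let $\PT_t$ and $\PT_t^\perp$
project onto $\mathcal T_t$ and $\mathcal T_t^\perp$. The first lemma shows
that a normal direction interacts with the error only at second order.

\begin{lemma}[Curvature]
\label{lem:curv}
Under Assumption~\ref{ass:structure}, let $(\mb L,\mb D)\in\Nb_t$,
$\bD_L=\mb L-\mb L_t^\star$, and $\bD_D=\mb D-\mb D_t^\star$. Then:
\begin{enumerate}
\item[(a)] $\displaystyle|\langle\mb R,\bD_L\rangle|\le
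\frac{\|\mb R\|_\op}{2\sigma_\star}\|\bD_L\|_F^2$ for all
$\mb R\in T_{\mb L_t^\star}^\perp$;
\item[(b)] $\displaystyle\|\bD_L\|_F^2+\|\bD_D\|_F^2\le
\frac{4}{3(1-\alpha_\star)}\|\bD_L+\bD_D\|_F^2$;
\item[(c)] $\displaystyle|\langle\mb R,\bD_L+\bD_D\rangle|\le
\frac{2\|\mb R\|_\op}{3(1-\alpha_\star)\sigma_\star}\|\bD_L+\bD_D\|_F^2$ for
all $\mb R\in\mathcal T_t^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:curv}.
\end{proof}

The noise in window $t$ is the score
\[
\mb Z_t:=2\nabla\mathcal L_t(\Theta_t^\star)=\frac1{n_t}\sum_i\mb X_{t,i},
\qquad
\mb X_{t,i}:=u_t(Q_{t,i})\mb x_{t,i}\mb x_{t,i}^\top-\Sigma_t^\star.
\]
Its tangential and normal parts are $\mb Z_t^\parallel=\PT_t\mb Z_t$ and
$\mb Z_t^\perp=\PT_t^\perp\mb Z_t$.

\begin{lemma}[Concentration of the projected score]
\label{lem:conc}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:structure}, if
$n\ge2(\kappa_\psi+1)^2pL_\eta$, then with probability at least $1-\eta$,
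\[
\max_t\|\mb Z_t^\perp\|_\op^2\le\frac{9\sigma_W^2\,pL_\eta}{n}
\qquad\text{and}\qquad
\|\mb K^{-1/2}\mb Z^\parallel\|_F^2\le
\frac{9\sigma_W^2\,d_rL_\eta}{n}\tr(\mb K^{-1}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\subsection{Finite-Sample Oracle Inequality}
\label{sub:oracle}

\begin{theorem}[Oracle inequality]
\label{thm:main}
Suppose that Assumptions~\ref{ass:sampling}--\ref{ass:rsc} hold and that
\begin{equation}
n\ge C\,pL_\eta,\qquad
C:=\max\Bigl\{2(\kappa_\psi+1)^2,\
\Bigl(\frac{16\,\sigma_W}{(1-\alpha_\star)\ell\sigma_\star}\Bigr)^2\Bigr\}.
\label{eq:n}
\end{equation}
For $\lambda,\mu\ge0$, define
\begin{equation}
\mathcal E:=
\frac{36\,\sigma_W^2}{\ell^2}\,\frac{d_rL_\eta}{n}\,
\dtime\Bigl(\frac{2\mu}{\ell M^2}\Bigr)
+\frac{32\lambda^2}{\ell^2}\,\bar a+\frac{32\mu}{\ell}\,\bar\delta^2.
\label{eq:E}
\end{equation}
With probability at least $1-\eta-\eta_0$, the following hold for all
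localized estimators $\hat\Theta$.
\begin{enumerate}
\item[(i)] $\frac1T\sum_t\|\hat\Theta_t-\Theta_t^\star\|_F^2\le\mathcal E$.
\item[(ii)] $\frac1T\sum_t\dS^2(\hat\Theta_t,\Theta_t^\star)\le m^{-2}\mathcal E$.
\item[(iii)] Suppose also that
\[
r_0:=\min\bigl\{\varrho,\ r_c,\ \min_t\lambda_{\min}(\mb D_t^\star)-d_{\rm lo},\
d_{\rm hi}-\max_t\lambda_{\max}(\mb D_t^\star)\bigr\}>0
\]
and $T\mathcal E<\frac34(1-\alpha_\star)r_0^2$. Then $\hat\Theta$ is interior
to $\Nb$ among LRaD decompositions. Consequently, each minimizer of $F$ over
$\Nb$ is a local minimizer and a critical point of problem~\eqref{eq:F}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Theorem V.5 of Peng and Shen]
\label{cor:ps}
Let $C_\omega=\sqrt{2(1+\sigma_\psi^2)}+1+3\sqrt{2+\sigma_\psi^2}$ and
$c_F=m^2/M^4$. Suppose that Assumptions~\ref{ass:sampling}--\ref{ass:rsc}
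hold and that
\[
n\ge C_n\,r\,d_rL_\eta,\qquad
C_n:=\max\Bigl\{2(\kappa_\psi+1)^2,\
\Bigl(\frac{16\,C_\omega}{3(1-\alpha_\star)\ell\sigma_\star m}\Bigr)^2\Bigr\}.
\]
Then, with probability at least $1-\eta-\eta_0$, statements (i)--(iii) hold
with $M^2/m^4$ in place of $m^{-2}$ and with $\mathcal E$ replaced by
\[
\bar{\mathcal E}:=
\frac{72\,\sigma_W^2}{\ell^2}\,\frac{d_rL_\eta}{n}\,
\dtime\Bigl(\frac{2\mu c_F}{\ell}\Bigr)
+\frac{32\lambda^2}{\ell^2}\,\bar a+\frac{32\mu}{\ell}\,\bar\delta^2.
\]
\end{corollary}
\begin{proof}
Condition~\eqref{eq:n} holds because $C_\omega\ge3m\sigma_W$ and
$rd_r\ge p$. Since $m\le M$, we have $m^{-2}\le M^2/m^4$ and
$c_F\le M^{-2}$. As $\dtime$ is nonincreasing,
$\mathcal E\le\bar{\mathcal E}$.
\end{proof}

\emph{Interpretation.} The two parts of the score have separate roles. The
normal part determines the sample size: once its spectral norm, of order
$\sqrt{pL_\eta/n}$, is small, it uses up only a fixed fraction of the
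curvature $\ell$. The tangential part determines the error, exactly as in a
linear model with a quadratic smoothness penalty. The dimension $d_r$
therefore appears in~\eqref{eq:E}, where it can be offset by temporal
pooling, and not in~\eqref{eq:n}. The threshold in Corollary~\ref{cor:ps}
exceeds that in~\eqref{eq:n} by a factor of at least $rd_r/p\ge r^2/2$.

\section{Discussion and Conclusion}
\label{sec:conclusion}
The oracle inequality for \textsc{Degfm} follows from the Eckart--Young
theorem, one form of Bernstein's inequality, and completion of a square. The
steps that this route omits are also the ones that made the original
sample-size condition depend explicitly on the rank.

\paragraph{Limitations and future directions}
Like the theorem it reproves, Theorem~\ref{thm:main} concerns localized
estimators and independent windows, and takes restricted strong convexity as
a hypothesis. The orders quoted for the sample size treat the constants in
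the assumptions as fixed. These may depend on $p$: for Student-$t$ data with
$\nu$ degrees of freedom, Assumption~\ref{ass:rsc} is verified
in~\cite[Prop.~V.3]{peng} with $\ell$ of order $\nu/(p+\nu)$, under a
sample-size condition of its own. We have not revisited that verification,
the misspecified case, or the analysis of the solver.

\appendices

\section{Proof of Lemma~\ref{lem:metric}}
\label{app:metric}
\begin{proof}
Write $\mb A=\mb G\mb G^\top$ and $\mb B=\mb G\Lambda\mb G^\top$ with $\mb G$
invertible and $\Lambda\succ\mb0$ diagonal, so that
$\dS(\mb A,\mb B)=\|\log\Lambda\|_F$. With
$\mb H=\mb G(\int_0^1\Lambda^s\,ds)^{1/2}$, we have
$\mb B-\mb A=\mb H(\log\Lambda)\mb H^\top$. Convexity of $s\mapsto x^s$ gives
$\frac{2x}{1+x}\le\sqrt x\le\int_0^1x^s\,ds\le\frac{1+x}2$ for $x>0$.
Applying this to the entries of $\Lambda$,
\[
m\mb I\preceq2(\mb A^{-1}+\mb B^{-1})^{-1}\preceq\mb H\mb H^\top
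\preceq\tfrac12(\mb A+\mb B)\preceq M\mb I.
\]
The singular values of $\mb H$ thus lie in $[\sqrt m,\sqrt M]$, which gives
both bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:curv}}
\label{app:curv}
\begin{proof}
(a) By homogeneity, assume $\|\mb R\|_\op=\sigma_\star$. The symmetric
matrices $\mb L_t^\star$ and $\mb R$ have orthogonal ranges. The nonzero
singular values of their sum are therefore the $r$ nonzero singular values of
$\mb L_t^\star$, all at least $\sigma_\star$, followed by those of $\mb R$,
all at most $\sigma_\star$. By the Eckart--Young theorem,
\[
\|\mb R\|_F^2\le\|\mb L_t^\star+\mb R-\mb L\|_F^2
=\|\mb R\|_F^2-2\langle\mb R,\bD_L\rangle+\|\bD_L\|_F^2.
\]
The same holds for $-\mb R$, and (a) follows.

(b) Put $x=\|\bD_L\|_F\le(1-\alpha_\star)\sigma_\star/4$ and
$y=\|\bD_D\|_F$. The component of $\bD_D$ in $T_{\mb L_t^\star}$ has
Frobenius norm at most $\alpha_\star y$, and its component in
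$T_{\mb L_t^\star}^\perp$ has spectral norm at most $y$. Use Cauchy--Schwarz
for the first and (a) for the second:
\[
|\langle\bD_L,\bD_D\rangle|\le\alpha_\star xy+\frac{x^2y}{2\sigma_\star}
\le\Bigl(\alpha_\star+\frac{1-\alpha_\star}8\Bigr)\frac{x^2+y^2}2.
\]
Hence $\|\bD_L+\bD_D\|_F^2\ge\frac78(1-\alpha_\star)(x^2+y^2)$, which implies
(b).

(c) Such an $\mb R$ is orthogonal to $\bD_D$ and belongs to
$T_{\mb L_t^\star}^\perp$. Apply (a) and then (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}
\label{app:conc}
\begin{proof}
\emph{Step 1 (one observation).} Drop the indices. The matrix
$\mb X=\psi(Q)\Sigma^{1/2}\mb s\mb s^\top\Sigma^{1/2}-\Sigma$ is centered,
and $\|\Sigma\|_\op\le1/m$. We claim that
\begin{equation}
\|\mb X\|_F\le\frac{(\kappa_\psi+1)p}{m},\qquad
\E\langle\mb X,\mb E\rangle^2\le\sigma_W^2\|\mb E\|_F^2
\quad\text{for all }\mb E\in\Sp.
\label{eq:two}
\end{equation}
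The first bound is the triangle inequality. For the second, note that
$\E\langle\mb X,\Sigma^{-1}\rangle=0$ gives $\E\psi(Q)=p$, so
$\E\psi(Q)^2\le p(p+\sigma_\psi^2)$. Put
$\mb A=\Sigma^{1/2}\mb E\Sigma^{1/2}$. By~\eqref{eq:sphere} and
$(\tr\mb A)^2\le p\|\mb A\|_F^2$,
\[
\E\langle\mb X,\mb E\rangle^2
\le\frac{p+\sigma_\psi^2}{p+2}\bigl[(\tr\mb A)^2+2\|\mb A\|_F^2\bigr]-(\tr\mb A)^2
\le(2+\sigma_\psi^2)\|\mb A\|_F^2\le\sigma_W^2\|\mb E\|_F^2.
\]
Orthogonal projectors are self-adjoint contractions, so~\eqref{eq:two} also
holds for $\PT_t\mb X$ and $\PT_t^\perp\mb X$.

We shall apply~\eqref{eq:bernstein} with $L=L_\eta$ and
\[
B=\frac{(\kappa_\psi+1)p}{mn},\qquad
v_\perp=\frac{\sigma_W^2p}{n},\qquad
v_\parallel=\frac{\sigma_W^2d_r}{n}\tr(\mb K^{-1}).
\]
Its hypothesis holds for both variances: the condition on $n$, together with
$d_r\ge p$ and $\tr(\mb K^{-1})\ge1$, gives
$4B^2L_\eta\le2p/(m^2n)\le v_\perp\le v_\parallel$.

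\emph{Step 2 (normal part).} The matrix $\mb Z_t^\perp$ is the sum of the
$n_t$ independent, centered, symmetric matrices
$\mb U_i=\PT_t^\perp\mb X_{t,i}/n_t$, and
$\|\mb U_i\|_\op\le\|\mb U_i\|_F\le B$. For every unit vector $\mb w$,
\eqref{eq:two} yields
\[
\sum_i\E\,\mb w^\top\mb U_i^2\mb w
=\sum_i\sum_{j=1}^p\E\bigl\langle\mb U_i,\sym(\mb e_j\mb w^\top)\bigr\rangle^2
\le\frac{\sigma_W^2p}{n_t}\le v_\perp.
\]
Thus $\|\mb Z_t^\perp\|_\op^2\le9v_\perp L_\eta$, except with probability at
most $2pe^{-3L_\eta}$.

\emph{Step 3 (tangential part).} Viewed as a column vector of length $Tp^2$,
the array $\mb K^{-1/2}\mb Z^\parallel$ is the sum of the independent,
centered vectors
$\mb U_{t,i}=(\mb K^{-1/2}\mb e_t)\otimes\operatorname{vec}(\PT_t\mb X_{t,i})/n_t$.
Since $\mb K\succeq\mb I$,
\[
\|\mb U_{t,i}\|^2=[\mb K^{-1}]_{tt}\,\|\PT_t\mb X_{t,i}\|_F^2/n_t^2\le B^2.
\]
Summing~\eqref{eq:two} over an orthonormal basis of $\mathcal T_t$ and
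using~\eqref{eq:dim} gives $\E\|\PT_t\mb X_{t,i}\|_F^2\le d_r\sigma_W^2$,
whence $\sum_{t,i}\E\|\mb U_{t,i}\|^2\le v_\parallel$. Thus
$\|\mb K^{-1/2}\mb Z^\parallel\|_F^2\le9v_\parallel L_\eta$, except with
probability at most $(Tp^2+1)e^{-3L_\eta}$.

The total failure probability is at most
$(2pT+Tp^2+1)\bigl(\eta/(6epT)\bigr)^3\le\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
The events of Assumption~\ref{ass:rsc} and Lemma~\ref{lem:conc} hold together
with probability at least $1-\eta-\eta_0$. On their intersection, take any
localized estimator and put $\bD=\hat\Theta-\Theta^\star$.

\emph{Step 1 (comparison of objective values).} The function
$s\mapsto\varepsilon\log\cosh(s/\varepsilon)$ is $1$-Lipschitz and is
minimized at $0$. Only the $T\bar a$ nonzero off-diagonal entries of
$\Theta^\star$ can therefore contribute to a decrease of the sparsity
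penalty, and Cauchy--Schwarz gives
\[
\sum_t\bigl[h(\hat\Theta_t)-h(\Theta_t^\star)\bigr]\ge-\sqrt{T\bar a}\,\|\bD\|_F.
\]
Let $\hat\delta_t=\dS(\hat\Theta_t,\hat\Theta_{t+1})$. By
Lemma~\ref{lem:metric} and the triangle inequality,
$\|\bD_{t+1}-\bD_t\|_F^2\le2M^2(\hat\delta_t^2+\delta_t^2)$, so
\[
\sum_{t<T}(\hat\delta_t^2-\delta_t^2)\ge
\frac{\langle\bD,\mb J\bD\rangle}{2M^2}-2T\bar\delta^2.
\]
Insert these two bounds and Assumption~\ref{ass:rsc} into
$F(\hat\Theta)\le F(\Theta^\star)$. Because
$\frac\ell2\mb I+\frac{\mu}{2M^2}\mb J=\frac\ell4\mb I+\frac\ell4\mb K$, the
result is
\begin{equation}
\frac\ell4\|\bD\|_F^2\le
\Bigl[-\frac12\langle\mb Z^\parallel,\bD\rangle-\frac\ell4\|\mb K^{1/2}\bD\|_F^2\Bigr]
-\frac12\langle\mb Z^\perp,\bD\rangle
+\lambda\sqrt{T\bar a}\,\|\bD\|_F+2\mu T\bar\delta^2.
\label{eq:basic}
\end{equation}

\emph{Step 2 (error bounds).} Completing the square shows that the bracket is
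at most $\|\mb K^{-1/2}\mb Z^\parallel\|_F^2/(4\ell)$. By
Lemma~\ref{lem:conc} and~\eqref{eq:n},
$\|\mb Z_t^\perp\|_\op\le\frac3{16}(1-\alpha_\star)\ell\sigma_\star$ for all
$t$, so Lemma~\ref{lem:curv}(c) gives
$\frac12|\langle\mb Z^\perp,\bD\rangle|\le\frac\ell{16}\|\bD\|_F^2$. Finally,
$\lambda\sqrt{T\bar a}\,\|\bD\|_F\le\frac\ell8\|\bD\|_F^2+2\lambda^2T\bar a/\ell$.
Hence~\eqref{eq:basic} implies
\[
\frac\ell{16}\|\bD\|_F^2\le
\frac{\|\mb K^{-1/2}\mb Z^\parallel\|_F^2}{4\ell}
+\frac{2\lambda^2T\bar a}{\ell}+2\mu T\bar\delta^2.
\]
Multiply by $16/(\ell T)$, and use Lemma~\ref{lem:conc} with
$\tr(\mb K^{-1})=T\dtime(2\mu/(\ell M^2))$. This proves (i), and (ii) follows
from Lemma~\ref{lem:metric}.

\emph{Step 3 (interior point).} Under the hypothesis of (iii), part (i) gives
$\|\bD_t\|_F^2\le T\mathcal E<\frac34(1-\alpha_\star)r_0^2$ for each $t$.
Together with Lemma~\ref{lem:curv}(b), this shows that $\bD_t$,
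$\hat{\mb L}_t-\mb L_t^\star$, and $\hat{\mb D}_t-\mb D_t^\star$ all have
Frobenius norm less than $r_0$. Every inequality in~\eqref{eq:nbhd} is
therefore strict, so $\hat\Theta$ is interior to $\Nb$. Since
$\varrho<\sigma_\star$, the matrix $\hat{\mb L}_t$ has rank exactly $r$, and
any factorization $\hat{\mb L}_t=\hat{\mb Y}_t\hat{\mb Y}_t^\top$ with
$\hat{\mb Y}_t\in\R^{p\times r}$ is feasible for~\eqref{eq:F}. By continuity,
$(\mb Y_t\mb Y_t^\top,\mb D_t)\in\Nb_t$ for all $(\mb Y_t,\mb D_t)$ near
$(\hat{\mb Y}_t,\hat{\mb D}_t)$. A minimizer over $\Nb$ is thus a local
minimizer of~\eqref{eq:F}. It is a critical point because the objective is
differentiable on its open domain.
\end{proof}

\begin{thebibliography}{99}

\bibitem{friedman}
J.~Friedman, T.~Hastie, and R.~Tibshirani, ``Sparse inverse covariance
estimation with the graphical lasso,'' \emph{Biostatistics}, vol.~9,
pp.~432--441, 2008.

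\bibitem{chandra}
V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky, ``Latent variable
graphical model selection via convex optimization,'' \emph{Ann. Statist.},
vol.~40, pp.~1935--1967, 2012.

\bibitem{hippert}
A.~Hippert-Ferrer, F.~Bouchard, A.~Mian, T.~Vayer, and A.~Breloy, ``Learning
graphical factor models with Riemannian optimization,'' in \emph{Proc. ECML
PKDD}, 2023.

\bibitem{zhou}
S.~Zhou, J.~Lafferty, and L.~Wasserman, ``Time varying undirected graphs,''
\emph{Mach. Learn.}, vol.~80, pp.~295--319, 2010.

\bibitem{hallac}
D.~Hallac, Y.~Park, S.~Boyd, and J.~Leskovec, ``Network inference via the
time-varying graphical lasso,'' in \emph{Proc. ACM SIGKDD}, 2017.

\bibitem{peng}
C.~Peng and X.~Shen, ``Dynamic elliptical graph factor models via Riemannian
optimization with geodesic temporal regularization,'' arXiv:2605.18316, 2026.

\bibitem{kolt}
V.~Koltchinskii and P.~Rangel, ``Low rank estimation of smooth kernels on
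graphs,'' \emph{Ann. Statist.}, vol.~41, pp.~604--640, 2013.

\bibitem{sadhanala}
V.~Sadhanala, Y.-X. Wang, and R.~J. Tibshirani, ``Total variation classes
beyond 1d: Minimax rates, and the limitations of linear smoothers,''
arXiv:1605.08400, 2016.

\bibitem{tyagi}
H.~Tyagi, ``Joint learning of linear dynamical systems under smoothness
constraints,'' arXiv:2406.01094, 2024.

\bibitem{barber}
R.~F. Barber and W.~Ha, ``Gradient descent with nonconvex constraints: Local
concavity determines convergence,'' \emph{Inf. Inference}, vol.~7, 2018;
arXiv:1703.07755.

\bibitem{federer}
H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93,
pp.~418--491, 1959.

\bibitem{luke}
D.~R. Luke, ``Prox-regularity of rank constraint sets and implications for
algorithms,'' \emph{J. Math. Imaging Vision}, vol.~47, 2013; arXiv:1112.0526.

\bibitem{fang}
K.-T. Fang, S.~Kotz, and K.~W. Ng, \emph{Symmetric Multivariate and Related
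Distributions}. Chapman and Hall, 1990.

\bibitem{eckart}
C.~Eckart and G.~Young, ``The approximation of one matrix by another of lower
rank,'' \emph{Psychometrika}, vol.~1, pp.~211--218, 1936.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,''
\emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{bhatia}
R.~Bhatia, \emph{Positive Definite Matrices}. Princeton University Press,
2007.

\end{thebibliography}

\end{document}
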